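# Unbiased Estimating Equations for Variance Components with a Unique Root and Guaranteed Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much efficiency is lost when an unbiased quadratic estimating equation for a variance component is required never to have two roots. In the Fay–Herriot model we construct an explicit monotone version of the restricted maximum likelihood (REML) equation. Its efficiency relative to REML exceeds 3/4 for every design and every parameter value, and this constant is sharp for the construction. The classical single-root equations have no positive bound of this kind. It is also shown that some loss is unavoidable: for certain designs, every single-root equation has efficiency below 0.863 at some parameter value. The construction gives exact confidence intervals, and it extends, with a universal efficiency bound, to all models with two variance components.

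## 1 Introduction

Small area estimation and random-effects meta-analysis both rest on a variance component estimated from observations of unequal precision. Kubokawa, Sugasawa, Tamae and Chaudhuri (2021) placed the usual estimators in one class. For a model with $E(y)=X\beta$ and $\mathrm{Cov}(y)=\Sigma(\psi)$, their equations are

$$y^\top Q^\top W_aQy-\mathrm{tr}(Q^\top W_aQ\Sigma)=0,\qquad a=1,\dots,k,\tag{1}$$

where $Q=I-XL$, $LX=I$, and the weights $W_a$ are arbitrary functions of $\psi$. They derived the asymptotic covariance and second-order bias of a solution.

The motivation for this paper is a contrast within this class. The REML equation is the most efficient under normality, but it can have several roots; see Gross, Drton and Petrović (2012) and Grządziel (2016) on the number of solutions. The equation of Fay and Herriot (1979) and Paule and Mandel (1982) has at most one root. So do the equations with fixed weights (Prasad and Rao, 1990; DerSimonian and Kacker, 2007), but all of these can be arbitrarily inefficient. One can recover efficiency by selecting among the REML roots or by taking a Newton step (Small, Wang and Yang, 2000). Our question concerns the equation itself: *how efficient can a member of (1) be if it never has two roots?*

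Two lines of earlier work are close to this question. Monotone quadratic forms have long been used for exact intervals (Wald, 1940; Harville and Fenech, 1985; Viechtbauer, 2007; Jackson, 2013), but we know of no efficiency bound for them that is uniform in the design and the parameter. For regression coefficients, Feng, Kao, Xu and Samworth (2024) determined the cost of requiring a monotone estimating function by projecting the score onto the decreasing functions. The idea of monotonizing a score is thus not new. A variance component has no translation structure, however, and unbiasedness and efficiency must be secured at all parameter values together.

We show that the cost of a unique root is bounded by an absolute constant and cannot be removed. The main step is a sharp inequality for a running maximum of the REML weights. It gives efficiency above 3/4 with no condition on the sampling variances, the covariates or the sample size.

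Section 2 gives the construction and the two bounds. Section 3 treats the familiar estimators, the distribution of the new one, and models with two components. Section 4 contains a numerical example, and the proofs are collected in the Appendix.

## 2 Single-Root Estimating Equations for a Variance Component

### 2.1 Settings and relative efficiency

Consider the Fay–Herriot model

$$E(y)=X\beta,\qquad \Sigma=\psi I_m+D,$$

where $D$ is known, diagonal and positive definite, and $X$ has rank $p<m$. Let $n=m-p$. Choose an $m\times n$ matrix $K$ with $K^\top X=0$, $K^\top K=I$ and $K^\top DK=\mathrm{diag}(d_1,\dots,d_n)$, where $0<d_1\le\dots\le d_n$. We call $(d_1,\dots,d_n)$ the *design*. This reduction is standard; see Rukhin (2014) for meta-analysis. Put

$$z=K^\top y,\qquad \sigma_i=\psi+d_i,\qquad x_i=1/\sigma_i,\qquad V=\mathrm{diag}(\sigma_i),\qquad F=\sum_i x_i^2 .$$

Since $QX=0$ and $K^\top Q=K^\top$, the equations (1) are exactly the equations

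$$q_\psi(z):=z^\top Wz-\mathrm{tr}(WV)=0\tag{2}$$

with a symmetric $n\times n$ matrix $W=W(\psi)$.

Under normality the sandwich variance of (2) is $2B/A^2$, where $A=\mathrm{tr}\,W$ and $B=\mathrm{tr}(WVWV)$. REML corresponds to $W=V^{-2}$ and has variance $2/F$. The efficiency of (2) is therefore

$$e(\psi)=\frac{A^2}{BF}\le 1 .$$

If $A=0$ the efficiency is zero, so after a change of sign we assume $A>0$. Normality enters only through this variance formula. It is not needed for unbiasedness or for statements about roots.

We call (2) *single-rooted* if it has at most one root in $(0,\infty)$ for every $z$. The matrix $W$ need not be diagonal, definite or continuous in $\psi$.

### 2.2 The monotone REML equation

The REML equation can be written as $\sum_i\lambda x_i^2z_i^2=1$ with $\lambda=1/\sum_i x_i$. Its coefficients need not decrease in $\psi$. We replace them by their running maxima and choose $\lambda$ anew to restore unbiasedness. That is, on $J=(-d_1,\infty)$ we require

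$$a_i(\psi)=\max_{t\ge\psi}\frac{\lambda(t)}{(t+d_i)^2},\qquad \sum_{i=1}^n a_i(\psi)(\psi+d_i)=1.\tag{3}$$

A recursion depending only on the design solves (3). Set $\tau_{n+1}=\infty$, and for $k=n,n-1,\dots$ define

$$\lambda_k(\psi)=\frac{1-\sum_{i>k}b_i\sigma_i}{\sum_{i\le k}x_i}.\tag{4}$$

If $d_k=d_1$, set $\tau_1=\dots=\tau_k=-d_1$ and stop. Otherwise, let $\tau_k$ maximize $\lambda_kx_k^2$ over $(-d_1,\tau_{k+1}]$, and let $b_k$ be the maximum. Finally, put $\lambda=\lambda_k$ on $(\tau_k,\tau_{k+1}]$.

Lemma A.1 shows that the recursion is well defined and solves (3), with

$$a_i=b_i\quad(\psi\le\tau_i),\qquad a_i=\lambda x_i^2\quad(\psi\ge\tau_i).\tag{5}$$

The *monotone REML equation* is

$$\sum_{i=1}^n a_i(\psi)z_i^2=1.\tag{6}$$

It is the member of (2) with $W=\mathrm{diag}(a_i)$, and it coincides with REML for $\psi\ge\tau_n$.

**Theorem 2.1.**

(a) *If $z_1\ne0$, equation (6) has exactly one root $\tilde\psi$ in $J$.*

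(b) *For every design and every $\psi\in J$, its efficiency satisfies*

$$e(\psi)\ \ge\ \frac34+\frac1{4nB}\ >\ \frac34 .$$

(c) *The equation with weights $\frac78a_i+\frac1{8n}x_i$ is unbiased and single-rooted, with no exceptional data. Its efficiency is also at least $3/4$ everywhere.*

(d) *The infimum of the efficiency of (6), over all designs and all $\psi>0$, is $3/4$.*

A nonnegative estimator is $\max(\tilde\psi,0)$. The next theorem shows that no other choice of weights brings the guarantee close to one.

**Theorem 2.2.** *There is a design for which every single-rooted equation (2) has $e(\psi)<0.863$ at some $\psi>0$.*

Together the two theorems give

$$0.75\ \le\ \inf_{\text{designs}}\ \ \sup_{\text{single-rooted }W}\ \ \inf_{\psi>0}\ e(\psi)\ \le\ 0.863 .$$

We have not determined the exact value of this minimax constant.

## 3 Specific Estimators and Further Properties

### 3.1 Comparison with three familiar estimators

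The REML, Fay–Herriot (FH) and Prasad–Rao (PR) equations have $W=V^{-2}$, $V^{-1}$ and $I$, respectively.

**Proposition 3.1.**

(a) *The REML equation is single-rooted if and only if*

$$d_n\sum_i d_i^{-2}\le2\sum_i d_i^{-1}.$$

*In that case (6) is the REML equation on $[0,\infty)$.*

(b) *Fix $n\ge2$, take the design $(\delta,1,\dots,1)$, and let $\delta\to0$. Then $\inf_{\psi>0}e(\psi)\le1/n+o(1)$ for the FH equation. The same holds for every $W$ that is constant in $\psi$, even if $W$ is chosen according to the design.*

Thus (6) alters REML only for designs in which REML can have several roots. Part (b) covers PR and all other fixed-weight moment estimators.

### 3.2 Distribution of the estimator

Let $\chi_1^2,\dots,\chi_n^2$ be independent chi-squared variables, each with one degree of freedom, and put

$$H(t,\psi)=P\Big\{\sum_i a_i(t)(\psi+d_i)\chi_i^2\le1\Big\}.$$

**Proposition 3.2.** *Assume normality.*

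(a) *We have $P_\psi(\tilde\psi\le t)=H(t,\psi)$ for $t\in J$. The set $\{\psi\ge0:\ \alpha/2\le H(\tilde\psi,\psi)\le1-\alpha/2\}$ is an interval, possibly empty, with coverage exactly $1-\alpha$.*

(b) *Along any sequence of designs and parameter values with $x_1^2/F\to0$,*

$$\{e(\psi)F/2\}^{1/2}(\tilde\psi-\psi)\to N(0,1)\quad\text{in distribution}.$$

The interval in (a) is computed like the fixed-weight interval of Jackson (2013), but it remains exact although its weights $a_i(\tilde\psi)$ are estimated. Part (b) shows that $e(\psi)$ is the asymptotic efficiency of the estimator whenever each contrast carries a negligible share of the information.

### 3.3 Models with two variance components

Now let $\Sigma=\psi_1G_1+\psi_2G_2$, where $G_1,G_2$ are known nonnegative definite matrices with a nonsingular sum. Simultaneous diagonalization gives $n$ uncorrelated error contrasts $z_i$ with variances $\psi_1\gamma_i+\psi_2(1-\gamma_i)$. For identifiability, assume that the $\gamma_i$ are not all equal.

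Let $\Omega$ be the set of $(\psi_1,\psi_2)$ for which all these variances are positive. Let $n_0$ be the larger of the multiplicities of $\min_i\gamma_i$ and $\max_i\gamma_i$.

**Theorem 3.1.** *There is an explicit pair of equations (1) that has exactly one root in $\Omega$ whenever no $z_i$ vanishes. Under normality, at every point of $\Omega$, its sandwich covariance matrix is at most $1/e_0$ times that of REML in the Loewner order, where*

$$e_0=\max\Big\{\frac14,\ \min\Big(\frac34,\frac{n_0}{n}\Big)\Big\}.$$

In the nested error regression model with $N$ units and cluster indicator matrix $Z$, we have $n=N-p$ and $n_0\ge N-\mathrm{rank}(X,Z)$. Hence $e_0=3/4$ when at least three quarters of the residual degrees of freedom lie within clusters. This includes the simulation design of Kubokawa et al. (2021). We do not know whether a universal bound exists for three or more components.

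## 4 Numerical illustration

Take $p=0$, four areas with sampling variance $0.01$, and 96 areas with sampling variance $1.01$. The recursion has a single knot, at $0.19$. Below it, the 96 areas have weight $1/144$ and the other four have weight $(1-2\sigma_1)/(12\sigma_1)$. Table 1 is calculated from the formula for $e(\psi)$.

*Table 1: Efficiency relative to REML*

| $\psi$ | 0 | 0.04 | 0.09 | 0.19 | 0.49 | 0.99 |
|---|---|---|---|---|---|---|
| Monotone REML | 0.883 | 0.954 | 0.991 | 1 | 1 | 1 |
| FH | 0.061 | 0.174 | 0.338 | 0.600 | 0.884 | 0.966 |
| PR | 0.003 | 0.056 | 0.180 | 0.434 | 0.786 | 0.920 |

If the sums of squares in the two groups are $0.05$ and $160$, the REML equation has three roots, near $0.007$, $0.052$ and $0.472$. Only the last solves (6).

## Appendix A: Proofs

### A.1 Preliminary lemmas

In this subsection $A$ and $B$ refer to equation (6). Put $\pi_i=a_i\sigma_i$, so that $A=\sum_i\pi_ix_i$ and $B=\sum_i\pi_i^2$.

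**Lemma A.1.** *The recursion (4) is well defined. The function $\lambda$ is positive, concave and continuously differentiable on $J$, with $\lambda(-d_1+)=0$, $\lambda'\ge1/n$ and $\lambda'(\infty)=1/n$. For each $i$, the function $\phi_i=\sigma_i\lambda'-2\lambda$ is strictly decreasing and vanishes at $\tau_i$ (as a limit if $\tau_i=-d_1$). Moreover, (3) and (5) hold.*

**Proof.** Let $h_k=1/\sum_{i\le k}x_i$ and $S_r=\sum_{i\le k}x_i^r$. Then

$$h_k'=S_2/S_1^2\ge 1/k,\qquad h_k''=2(S_2^2-S_1S_3)/S_1^3\le0,$$

and the rational function $h_k$ has a simple zero at $-d_1$.

We show by downward induction that $\lambda_k>0$, $\lambda_k'\ge1/n$ and $\lambda_k''\le0$ on $(-d_1,\tau_{k+1})$, and that $f_k=\sigma_k\lambda_k'-2\lambda_k$ is nonpositive at the right end. This holds for $\lambda_n=h_n$, for which $\lambda_n'\to1/n$ and $f_n\to-\infty$ at infinity.

Suppose it holds for $k$, and that $d_k>d_1$. Then $f_k'=\sigma_k\lambda_k''-\lambda_k'<0$ and $f_k(-d_1+)>0$. Since $(\lambda_kx_k^2)'=x_k^3f_k$, the maximizer $\tau_k$ exists and is the unique zero of $f_k$. By (4),

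$$(\lambda_{k-1}-\lambda_k)\sum_{i<k}x_i=(\lambda_kx_k^2-b_k)\sigma_k,$$

so $\lambda_{k-1}$ and $\lambda_k$ have the same value and slope at $\tau_k$.

The numerator $\ell$ of $\lambda_{k-1}$ is affine, decreasing and positive at $\tau_k$. To the left of $\tau_k$ we therefore have $\lambda_{k-1}>0$ and $\lambda_{k-1}''=\ell h_{k-1}''+2\ell'h_{k-1}'\le0$, and hence $\lambda_{k-1}'\ge1/n$. Also $f_{k-1}(\tau_k)\le f_k(\tau_k)=0$. This completes the induction.

The assertions about $\lambda$ and $\phi_i$ follow by joining the pieces. Since $(\lambda x_i^2)'=x_i^3\phi_i$, the running maximum is given by (5). Then (4) gives $\sum_i a_i\sigma_i=1$. □

The next lemma is the central inequality.

**Lemma A.2.** *On $J$ we have $4\lambda A-3B\ge1/n$.*

**Proof.** Adding a constant to every $d_i$ only translates the construction. It is therefore enough to prove the inequality at $\psi=0$ for all positive designs.

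Below, functions are evaluated at $t\ge0$. Put $w_i=tx_i$ and $s_i=d_ix_i=1-w_i$. Define $U=\sum_iU_i$ by

$$U_i(t)=\begin{cases}4\lambda b_i-3b_i^2d_i^2,& t\le\tau_i,\\[2pt] a_i^2d_i^2+(\lambda')^2(1-s_i^2),& t\ge\tau_i.\end{cases}$$

At $t=\tau_i$ we have $\lambda'=2\lambda x_i$, so $(\lambda')^2=4\lambda b_i$ and $(\lambda')^2s_i^2=4b_i^2d_i^2$. Thus $U$ is continuous.

If $\tau_i\le0$, then at $t=0$ we have $s_i=1$ and $a_i^2d_i^2=\lambda a_i$. So $U_i(0)=4\lambda a_i-3a_i^2d_i^2$ for all $i$, and $U(0)$ equals $4\lambda A-3B$ at $\psi=0$. As $t\to\infty$, $U(t)\to n\cdot n^{-2}=1/n$. It remains to show that $U'\le0$ between knots.

Let $t>0$ and $\tau_k<t<\tau_{k+1}$. Put

$$S=\sum_{i\le k}x_i,\qquad \langle f\rangle=\bar f=\frac1S\sum_{i\le k}x_if_i,\qquad \rho=\frac{t\lambda'}{\lambda}>0,\qquad \zeta_i=w_i-\rho .$$

Differentiating $\lambda S+\sum_{i>k}b_i\sigma_i=1$ once and twice gives

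$$\sum_{i>k}b_i=\frac{\lambda S\bar\zeta}{t},\qquad \lambda''=-\frac{2\lambda\langle w\zeta\rangle}{t^2}.\tag{7}$$

The first identity, and the inequality $\phi_i\le0$ for $i\le k$, show that

$$\bar\zeta\ge0,\qquad \zeta_i\ge-\rho/2\quad(i\le k).\tag{8}$$

For $i>k$ we have $U_i'=4\lambda'b_i$. For $i\le k$, using $a_i=\lambda x_i^2$ and $s_i'=-x_is_i$, we have

$$U_i'=-2\lambda^2t^{-2}x_is_i^2\zeta_i(2\zeta_i+3\rho)+2\lambda'\lambda''w_i(1+s_i).$$

Summing and substituting (7) gives $U'=-2\lambda^2St^{-2}\Psi$, where

$$\Psi=\langle s^2\zeta(2\zeta+3\rho)\rangle+2\rho\{(1+\bar s)\langle w\zeta\rangle-\bar\zeta\}.$$

Let $\Delta=\zeta-\bar\zeta=\bar s-s$. Then

$$\langle w\zeta\rangle=(1-\bar s)\bar\zeta+\langle\Delta^2\rangle,\qquad \langle s^2\zeta\rangle=\bar\zeta\bar s^2+\langle\Delta^2(\bar\zeta-s-\bar s)\rangle .$$

It follows that

$$\Psi=\big\langle 2s^2\zeta^2+\rho\bar\zeta\bar s^2-\rho\Gamma\Delta^2\big\rangle,\qquad \Gamma=3s+\bar s-3\bar\zeta-2.\tag{9}$$

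We claim that the expression averaged in (9) is nonnegative for each $i\le k$. This is clear when $\Gamma\le0$, so suppose $\Gamma>0$. From $s=1-\rho-\zeta$ and (8),

$$\Gamma=2s-\rho-(w+4\bar\zeta)\le2s-\rho,$$

$$\Gamma=2(\bar s-\bar\zeta)-(2\rho+3\zeta)\le2(\bar s-\bar\zeta).$$

Hence $\rho\Gamma\le\rho(2s-\rho)\le s^2$ and $2\bar\zeta\Gamma\le4\bar\zeta(\bar s-\bar\zeta)\le\bar s^2$. Since $\Delta^2\le2\zeta^2+2\bar\zeta^2$,

$$\rho\Gamma\Delta^2\le2s^2\zeta^2+\rho\bar\zeta\bar s^2 .$$

This proves the claim, and so $U'\le0$. □

**Lemma A.3.** *The function $B$ is nonincreasing on $J$.*

**Proof.** For $\psi\ge\tau_i$ we have $\pi_i'=x_i(\lambda'-\pi_i)$. For $\psi<\tau_i$ we have $\pi_i'=b_i>0$ and $\pi_i\le\pi_i(\tau_i)=\lambda'(\tau_i)/2\le\lambda'(\psi)$. In both cases $(\pi_i-\lambda')\pi_i'\le0$. Since $\sum_i\pi_i'=0$, we get $B'=2\sum_i(\pi_i-\lambda')\pi_i'\le0$. □

### A.2 Proof of Theorem 2.1(a)–(c)

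(a) Each $a_i$ is continuous, positive and nonincreasing, and tends to zero at infinity. The coefficient $a_1=\lambda x_1^2$ is strictly decreasing. Since $\lambda\ge\sigma_1/n$, it tends to infinity as $\psi\downarrow-d_1$. This gives existence and uniqueness.

(b) By (3), $A\ge\lambda F$. Lemma A.2 then gives

$$\frac{A^2}{F}\ \ge\ \lambda A\ \ge\ \frac{3B+1/n}{4},\tag{10}$$

and division by $B$ proves the bound.

(c) The new weights satisfy the second condition in (3) and are all strictly decreasing. So the equation is unbiased and single-rooted. Multiply the weights by $8/7$, which leaves the efficiency unchanged. Their sum is then at least $A$, and $B$ is replaced by

$$\sum_i\Big(\pi_i+\frac1{7n}\Big)^2=B+\frac{15}{49n}\le\frac{3B+1/n}{3}.$$

The bound follows from (10). □

### A.3 Proofs of Theorem 2.1(d) and Theorem 2.2

In this subsection a prime marks evaluation at a second parameter value $\psi'$. Call (2) *ordered* if, whenever $0<\psi<\psi'$, there is $c>0$ with $cq_\psi\ge q_{\psi'}$ on $\mathbb R^n$. Equation (6) is ordered with $c=1$.

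**Lemma A.4.** *Every single-rooted equation is ordered.*

**Proof.** We use the separation argument of the S-lemma. Dines (1941) proved that $\{(z^\top Wz,\,z^\top W'z):z\in\mathbb R^n\}$ is convex for any real symmetric $W,W'$. Since $\psi$ and $\psi'$ are never both roots, this set omits the point $(\mathrm{tr}(WV),\mathrm{tr}(W'V'))$. A separating line gives $(c,c')\ne(0,0)$ such that $f=cq_\psi-c'q_{\psi'}\ge0$ everywhere.

Under normality,

$$E_{\psi'}f=c(\psi'-\psi)A,\qquad E_\psi f=c'(\psi'-\psi)A'.$$

One of these is nonzero, so $f$ is a nonzero nonnegative polynomial. Both expectations are then positive, and $c,c'>0$. □

We now use designs with widely separated scales. For integers $G,M\ge2$, take groups $l=0,\dots,G$. Group $l$ has $m_l=M^{2(G+1-l)}$ members, each with $d_i=\delta_l=M^{-2l}$.

**Lemma A.5.** *Fix $G$, $\alpha>0$ and $\eta>1/(1+\alpha^2)$. Suppose that for every $M$ this design has an ordered equation with $e(\psi)\ge\eta$ for all $\psi>0$. Then there are numbers $N_j\ge1$ and $T_j>0$, $j=1,\dots,G$, such that*

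$$N_j\le\frac1\eta,\qquad N_j\le\frac{T_j^2}{\eta(1+\alpha^2)}-(T_j-\alpha)^2,\qquad N_{j+1}\ge1+\frac{N_j}{T_j^2}\quad(j<G).\tag{11}$$

**Proof.** Define vectors $u(\psi)$ and $\xi(\psi)$ in $\mathbb R^{G+1}$ by

$$u_l=\frac{\psi+\delta_l}{\sqrt{m_l}}\sum_{i\in\text{group }l}W_{ii},\qquad \xi_l=\frac{\sqrt{m_l}}{\psi+\delta_l}.$$

Then $A=u\cdot\xi$, $F=|\xi|^2$ and $B\ge\sum_iW_{ii}^2\sigma_i^2\ge|u|^2$. Hence

$$u\cdot\xi\ge\sqrt\eta\,|u|\,|\xi|.\tag{12}$$

Let $t_j=\alpha M^{1-2j}$ and $t_j^*=M^{3/2-2j}$. With $\mathbf e_l$ denoting the coordinate vectors, as $M\to\infty$,

$$M^{-G-j}\xi(t_j)\to\mathbf e_{j-1}+\alpha^{-1}\mathbf e_j,\qquad M^{-G-j}\xi(t_j^*)\to\mathbf e_{j-1}.\tag{13}$$

Pass to a subsequence along which $u/|u|$ converges at all these points, and write $v$ for its limit at $t_j$. By (12) and (13),

$$\alpha v_{j-1}+v_j\ge\{\eta(1+\alpha^2)\}^{1/2}>1,\tag{14}$$

so $v_{j-1}>0$. Define $N_j=\sum_{l<j}v_l^2/v_{j-1}^2$ and $T_j=\alpha+v_j/v_{j-1}$. Squaring (14) and using $|v|=1$ gives the middle inequality of (11).

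Next, for $\psi<\psi'$, rescale the two estimating functions by positive constants so that $|u'|=1$ and $q_\psi\ge q_{\psi'}$. Letting $|z|\to\infty$ shows that $W-W'$ is nonnegative definite. Taking $z=0$ shows that

$$\mathrm{tr}(WV)\le\mathrm{tr}(W'V')=\mathrm{tr}(W'V)+(\psi'-\psi)A'.$$

The nonnegative numbers $(W_{ii}-W'_{ii})\sigma_i$ thus sum to at most $\psi'A'$. Therefore

$$0\le u_l-\frac{\psi+\delta_l}{\psi'+\delta_l}\,u_l'\le\frac{\psi'\,(u'\cdot\xi')}{\sqrt{m_l}}.\tag{15}$$

If $\psi'\in\{t_j,t_j^*\}$ and $l<j$, the ratio multiplying $u_l'$ tends to one and the right side is $O(M^{-1/2})$. So

$$u_l=u_l'+o(1)\qquad(l<j).\tag{16}$$

Take $(\psi,\psi')=(t_j,t_j^*)$. By (12) and (13), $u_{j-1}'\ge\sqrt\eta-o(1)$. Then (16) gives $N_j\le1/\eta$.

Finally, take $(\psi,\psi')=(t_{j+1},t_j)$ and $l=j$ in (15). The ratio multiplying $u_j'$ now tends to zero, and $u_j>0$ for large $M$ by (14) at $t_{j+1}$. With (13) we obtain

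$$0<u_j\le\alpha u_{j-1}'+u_j'+o(1).$$

Together with (16), this gives $N_{j+1}=1+\lim\sum_{l<j}u_l^2/u_j^2\ge1+N_j/T_j^2$. □

**Proof of Theorem 2.1(d).** Suppose that (6) always has efficiency at least $\eta>3/4$. Apply Lemma A.5 to it with $\alpha=1$. By (3),

$$\frac{u_l}{\xi_l}=\max_{t\ge\psi}\lambda(t)\Big(\frac{\psi+\delta_l}{t+\delta_l}\Big)^2,$$

which is nondecreasing in $\delta_l$. Hence $u_j/u_{j-1}\le\xi_j/\xi_{j-1}$, and (13) gives $T_j\le2$. By (11), $N_{j+1}\ge1+N_j/4$. So $\frac43(1-4^{-G})\le N_G\le1/\eta$, which is false for large $G$. □

**Proof of Theorem 2.2.** Suppose the theorem fails. By Lemmas A.4 and A.5, (11) can then be satisfied for every $G$ with $\eta=0.863$ and $\alpha=3/2$. Put

$$h(T)=\frac{T^2}{2.80475}-(T-1.5)^2,\qquad T_0=2.701,\qquad \kappa=\frac{1-T_0^{-2}}{\eta}.$$

We have $1-T_0^{-2}=0.86292\ldots$, so $\kappa<1$. Also $h(T_0)=1.15868\ldots<1.15874\ldots=1/\eta$.

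On $[T_0,\infty)$ we have $h'<-0.47$ and $h<1.16$. The derivative of $(1-T^{-2})h(T)$ there is less than $0.12-0.40<0$, so this function is at most $\kappa$ on $[T_0,\infty)$.

Use the first bound in (11) when $T_j\le T_0$, and the second when $T_j>T_0$. In both cases $(1-T_j^{-2})N_j\le\kappa$. The third bound now gives $N_{j+1}\ge N_j+1-\kappa$, which contradicts $N_G\le1/\eta$ for large $G$. □

### A.4 Proofs of Propositions 3.1 and 3.2

**Proof of Proposition 3.1.** (a) In the notation of Lemma A.1, the condition is $f_n(0)\le0$, that is, $\tau_n\le0$. If it holds, (6) is REML on $[0,\infty)$ and all its coefficients are strictly decreasing there.

Conversely, suppose $q_\psi=\sum_i\lambda_nx_i^2z_i^2-1$ is single-rooted. Lemma A.4 gives $cq_\psi\ge q_{\psi'}$ for $\psi<\psi'$, and $z=0$ shows that $c\le1$. Comparing coefficients of $z_n^2$ shows that $\lambda_nx_n^2$ is nonincreasing on $(0,\infty)$. Thus $f_n(0)\le0$.

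(b) For FH, $e(0)=(\sum_i d_i^{-1})^2/(n\sum_i d_i^{-2})\to1/n$. For constant $W$, normalize so that $\mathrm{tr}\,W^2=1$. Then

$$e(\infty)=\frac{(\mathrm{tr}\,W)^2}{n},\qquad e(0)\sum_{i\ge2}W_{ii}^2\le n\delta^2 .$$

If $e(0)>1/n$, then $|W_{ii}|\le n\delta$ for $i\ge2$, and so $e(\infty)\le(1+n^2\delta)^2/n$. □

**Proof of Proposition 3.2.** (a) Almost surely, $\tilde\psi\le t$ if and only if $\sum_ia_i(t)z_i^2\le1$. This gives the distribution function. Since $H$ is continuous in $t$, the variable $H(\tilde\psi,\psi)$ is uniform under $\psi$. Since $H$ is decreasing in $\psi$, the set is an interval.

(b) Fix $r$, and put $t=\psi+r\sqrt{2B}/A=\psi+r\{2/(eF)\}^{1/2}$. By Theorem 2.1(b), $x_1|t-\psi|\to0$, so eventually $t\in J$. By (5), $0\le-a_i'/a_i\le2x_i$. Hence $a_i(t)/a_i(\psi)\to1$ uniformly in $i$.

The variable $\sum_ia_i(t)z_i^2-1$ therefore has mean $-r\sqrt{2B}\,\{1+o(1)\}$ and variance $2B\{1+o(1)\}$. Concavity and $\lambda(-d_1+)=0$ make $\lambda x_1$ nonincreasing, so (3) gives $\pi_i\le\lambda x_1$. It also gives $B\ge\lambda^2F$. Thus $\max_i\pi_i^2/B\le x_1^2/F\to0$, and Lyapunov's theorem yields $H(t,\psi)\to\Phi(r)$. □

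### A.5 Proof of Theorem 3.1

*Reduction.* Let $\gamma_*$ be one of the $\gamma_i$, to be chosen below. Put

$$c_i=\gamma_i-\gamma_*,\qquad \omega=\psi_1\gamma_*+\psi_2(1-\gamma_*),\qquad t=(\psi_1-\psi_2)/\omega .$$

The variances become $\omega(1+tc_i)$. The set $\Omega$ corresponds to $\omega>0$ and $t$ in the interval $\mathcal T=\{t:1+tc_i>0\text{ for all }i\}$. In this proof let

$$x_i=\frac{c_i}{1+tc_i},\qquad r_i=\frac{z_i^2}{\omega(1+tc_i)}-1 .$$

The REML scores for $\omega$ and $t$ are multiples of $\sum_i r_i$ and $\sum_i x_ir_i$. We use the unbiased equations

$$\sum_ir_i=0,\qquad \sum_ig_i(t)r_i=0,\qquad\text{where }\sum_ig_i=0.\tag{17}$$

The inverse sandwich matrix is the covariance matrix of the projection of the scores onto the span of the estimating functions. Under normality the $r_i$ are independent and identically distributed. Projection onto $\mathrm{span}(\mathbf 1,g)$ fixes $\mathbf 1$, and it maps $x-\bar x\mathbf 1$ to a vector orthogonal to $\mathbf 1$ with squared length $(g\cdot x)^2/|g|^2$. Here $\bar x$ is the arithmetic mean, so $|x-\bar x\mathbf 1|\le|x|$. The covariance bound therefore follows from

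$$(g\cdot x)^2\ge e_0\,|g|^2|x|^2.\tag{18}$$

*Construction.* Let $n_+$ and $n_-$ count the positive and negative $c_i$. Apply Section 2.2 to the positive ones, with $d_i=1/c_i$ and parameter $t$, to obtain a probability vector $\pi^+$. Apply it to the negative ones, with $d_i=1/|c_i|$ and parameter $-t$, to obtain $\pi^-$. Extend both vectors by zeros.

Let $F_\pm$ be the sums of $x_i^2$ over the two sets, and put $R_\pm=3|\pi^\pm|^2+1/n_\pm$. By (10),

$$\pm\,\pi^\pm\cdot x\ge\tfrac12\sqrt{R_\pm F_\pm}.\tag{19}$$

For a constant $\theta\in[0,1]$, define

$$g_i=\pi_i^+-\theta\pi_i^--\frac{1-\theta}{n-n_+}\,1\{c_i\le0\}.$$

In both choices below $n_+>0$, and $\theta>0$ exactly when $n_->0$.

*Uniqueness.* The second equation in (17) is $\sum_ig_iz_i^2/(1+tc_i)=0$. Every coefficient $g_i/(1+tc_i)$ is nonincreasing in $t$. The coefficient of the largest $c_i$ is strictly decreasing and tends to $+\infty$ at the left end of $\mathcal T$. At the right end, the sum tends to $-\infty$ if $n_->0$ and to a negative number if $n_-=0$. So there is exactly one root $t$, and the first equation determines $\omega>0$.

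*First choice of $\gamma_*$.* Exchanging the two components if necessary, let $\gamma_*=\min_i\gamma_i$ have multiplicity $n_0$, and take $\theta=0$. Write $|\pi^+|^2=1/n_++\epsilon$ with $\epsilon\ge0$. By (19),

$$\frac{(g\cdot x)^2}{|g|^2|x|^2}\ge\frac{3\epsilon+4/n_+}{4\epsilon+4/n_++4/n_0}\ge\min\Big(\frac34,\frac{n_0}n\Big).$$

This proves (18) when $n_0/n\ge1/4$.

*Second choice of $\gamma_*$.* If $n_0/n<1/4$, take $\gamma_*$ to be a median, so that $0<n_\pm\le n/2$. The function $F_+$ decreases from $+\infty$ and $F_-$ increases to $+\infty$ on $\mathcal T$, so they cross at one point $t_0$. Exchanging the components if necessary, assume $R_+(t_0)\le R_-(t_0)$, and put $\theta^2=R_+(t_0)/R_-(t_0)$.

By Lemma A.3, $R_+$ is nonincreasing and $R_-$ is nondecreasing. For every $t$, the vectors $(\sqrt{R_+},\theta\sqrt{R_-})$ and $(\sqrt{F_+},\sqrt{F_-})$ thus lie on the same side of the diagonal of the positive quadrant. The angle between them is at most $45^\circ$, so (19) gives

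$$(g\cdot x)^2\ge\tfrac18(R_++\theta^2R_-)\,|x|^2 .$$

On the other hand, $n-n_+\ge n_+$ and $|\pi^+|^2\ge1/n_+$ imply

$$|g|^2=|\pi^+|^2+\theta^2|\pi^-|^2+\frac{1-\theta^2}{n-n_+}\le\tfrac12(R_++\theta^2R_-).$$

These two bounds give (18) with $e_0=1/4$. □
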